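# Weakened fictitious play with fluctuating pay-offs: the exact tolerance threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

In weakened fictitious play a player may use any strategy whose accumulated pay-off is within a tolerance $\tau(n)$ of the best one. Van der Genugten (1998) states that the method still solves a zero-sum game $A$ if $A$ is replaced by a bounded sequence of matrices with Cesàro limit $A$. We show that this is false in every game with at least two strategies per player, and we determine how much of it can be saved. Let $\alpha(n)$ be the accumulated deviation of the matrices from $A$, and let $\tau(n)=o(n)$ be non-decreasing. If $\limsup 2\alpha(n)/\tau(n)<1$, a simple rule with inertia converges in every game, with an explicit a priori bound. The factor 2 is exact. If $A$ has no saddlepoint and $\tau$ tends to infinity with vanishing increments, then for each $\varepsilon>0$ there is a bounded sequence with $\limsup 2\alpha(n)/\tau(n)\le 1+\varepsilon$ on which every admissible play stays away from the optimal strategies. A $2\times2$ example shows that the factor is also exact for the estimate of the value.

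*AMS subject classification.* Primary 91A05, 91A26.

*Key words:* fictitious play, approximated pay-offs, Cesàro convergence, inertia, lower bounds.

## 1 Introduction

Let $A=(a_{ij})\in\mathbb R^{r\times s}$ be the pay-off matrix of a two-person zero-sum game in which player I chooses a row and maximizes. Suppose that at stage $n$ we do not have $A$ but only an approximation $A(n)$. We ask when fictitious play still finds the value $v(A)$ and optimal strategies.

For a fixed matrix the method is due to Brown [1951], its convergence to Robinson [1951], and the bound $O(n^{-1/(r+s-2)})$ to Shapiro [1958]. The exponent has to depend on the size of the game; see Daskalakis and Pan [2014] and Abernethy, Lazarsfeld and Wibisono [2026]. Vrieze and Tijs [1982] proved convergence when $A(n)\to A$.

Van der Genugten [1998] admitted all strategies within a tolerance $\tau(n)$ of the best one. In his section 7 he states, with a sketch of proof, that the approximations need only be bounded and satisfy $\alpha(n)=o(n)$, where $\alpha(n)$ is the largest absolute entry of $\sum_{k\le n}(A(k)-A)$. (We refer throughout to the version of August 1998.) This would cover periodic and ergodic fluctuations.

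His estimates treat $\sum_{k\le n}(A(k)-A)\mu(k)$, where $\mu(k)$ is the strategy of player II, as if it were bounded by $\alpha(n)$. But $\mu(k)$ reacts to the fluctuations. For tolerance zero, the textbook example against following the leader already shows that there is a problem (see Cesa-Bianchi and Lugosi [2006]). That example leaves open what a growing tolerance, and a good choice within it, can achieve.

As far as we know, later work does not answer this. Leslie and Collins [2006] allow perturbations, but their condition concerns the perturbations realized along the play. Cardoso et al. [2019] show that for arbitrary sequences one cannot combine vanishing regret for both players with attaining the value of the average matrix. Their examples change regime halfway through the horizon, so that $\alpha$ is of the order of the horizon. Fiez et al. [2021] show that time averages of particular no-regret dynamics can fail in periodic games. Zhang et al. [2022] give guarantees in terms of measures of variation such as $\sum\|A(k)-A\|$, which grows linearly for a non-constant periodic sequence.

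We obtain four results, stated precisely in sections 2 and 3.

Firstly, Cesàro convergence alone gives no guarantee. For $r,s\ge2$ and any non-decreasing tolerance $o(n)$, all plays can be led to any prescribed value and any prescribed non-pure strategies, while the upper and lower estimates of the value agree in the limit (section 4).

Secondly, the method can be repaired if the tolerance exceeds $2\alpha(n)$ by a fixed factor. Each player keeps his pure strategy as long as the tolerance permits. In section 5 we prove an a priori bound for this rule. The rule is the hysteresis switching of Morse, Mayne and Goodwin [1992], and the induction is that of Robinson and Shapiro. The importance of infrequent switching is known from Monderer, Samet and Sela [1997]. The new point is that a switch can hide a bias of at most $2\alpha$, while it adds more than $\tau$ to a quantity which the induction keeps small.

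Thirdly, and this is the main result, the factor 2 cannot be lowered in any game without a saddlepoint, for large and slowly varying tolerances (section 6). This holds even for players who know $A$ and all future matrices.

Fourthly, in section 3 we show that the uniform rule recommended by van der Genugten can fail in $2\times2$ games with $\alpha(n)$ bounded. We also show that deterministic pure procedures cannot learn a suitable tolerance from the rows and columns they play.

Section 7 lists what remains open.

## 2 Fictitious play with fluctuating pay-offs

We write $e_i$ and $e^j$ for unit column and row vectors, $\mathbf 1$ for a column of ones, and a prime for transposition. The largest absolute entry of a vector or matrix is $\|\cdot\|$, and $\operatorname{sp}(x)=\max x-\min x$. We put $a=\operatorname{sp}(A)$. Throughout, the tolerance $\tau(n)\ge0$ is non-decreasing.

**Definition 2.1** A *play* is a sequence of mixed strategies $\lambda(n)$ of player I and $\mu(n)$ of player II such that the vectors given by $U(0)=0$, $V(0)=0$ and

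$$U(n)=U(n-1)+A(n)\mu(n),\qquad V(n)=V(n-1)+\lambda(n)A(n)\tag{2.1}$$

satisfy

$$\begin{aligned}\lambda_i(n)&=0\ \text{ if }\ U_i(n-1)<\max U(n-1)-\tau(n),\\ \mu_j(n)&=0\ \text{ if }\ V_j(n-1)>\min V(n-1)+\tau(n).\end{aligned}\tag{2.2}$$

The averages of $\lambda(1),\dots,\lambda(n)$ and of $\mu(1),\dots,\mu(n)$ are denoted by $p(n)$ and $q(n)$.

This is van der Genugten's system with zero initial estimates, where $\tau(n)$ is his $a\gamma(n)$. Nothing beyond (2.2) is required, so a play may depend on $A$ and on the whole sequence of matrices.

We put

$$D(n)=\sum_{k=1}^n(A(k)-A),\qquad \alpha(n)=\|D(n)\|,\qquad \Delta(n)=\max U(n)-\min V(n).$$

The gap $g(p,q)=\max Aq-\min pA$ vanishes exactly for pairs of optimal strategies. The *error* of a play is

$$E(n)=\max\Big\{\big|\tfrac1n\max U(n)-v(A)\big|,\ \big|\tfrac1n\min V(n)-v(A)\big|,\ g(p(n),q(n))\Big\}.$$

A play *converges* if $E(n)\to0$.

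**Theorem 2.2** *Let $r,s\ge2$, let $A$ be arbitrary and let $\tau(n)=o(n)$. Take any real number $w$ and any mixed strategies $p,q$, neither of them pure. Then there is a bounded sequence $A(n)$ with $\alpha(n)=o(n)$ such that for every play all components of $U(n)/n$ and $V(n)/n$ tend to $w$, and $p(n)\to p$, $q(n)\to q$.*

The proof is in section 4. Here $\Delta(n)/n\to0$, so the usual stopping criterion is met. For $\tau\equiv0$ and $w\ne v(A)$ the theorem contradicts the relations (7.4), (7.5) of van der Genugten [1998] and the conclusion drawn from them.

**Definition 2.3** An *inert play* uses pure strategies $i_n,j_n$, with $i_1,j_1$ arbitrary. Player I takes $i_n=i_{n-1}$ whenever (2.2) allows this. Otherwise he *switches* to a row that maximizes $U(n-1)$. Player II does the same, switching to a column that minimizes $V(n-1)$.

Like basic fictitious play, this rule reads one row and one column per stage and needs memory of order $r+s$.

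**Theorem 2.4** *Let $r+s\ge3$, and let all entries of $A$ and of the $A(n)$ lie in an interval of length $b>0$. Suppose that for some $0\le\theta<1$ and $n_0\ge1$*

$$2\alpha(n)\le\theta\,\tau(n)\qquad(n\ge n_0).\tag{2.3}$$

*Then every inert play satisfies, for all $n$,*

$$E(n)\le\frac{3bn_0}{n}+\frac{24(r+s-2)\,b}{1-\theta}\left(\frac{\tau(n)+b}{bn}\right)^{1/(r+s-2)}.\tag{2.4}$$

The proof is in section 5.

**Remark.** For a bounded sequence with Cesàro limit $A$, the tolerance $\tau(n)=3\max_{k\le n}\alpha(k)$ is $o(n)$ and satisfies (2.3). So every such sequence can be handled by some tolerance, whereas by theorem 2.2 no tolerance handles all of them. For periodic sequences a constant tolerance suffices, and (2.4) then has Shapiro's order.

**Theorem 2.5** *Let $A$ be as in a) or b) below and let $\varepsilon>0$. There is a number $\tau^*=\tau^*(A,\varepsilon)$ with the following property. If $\tau(n+1)-\tau(n)\to0$ and $\tau(n)\ge\tau^*$ for large $n$, then there is a bounded sequence $A(n)$ with*

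$$2\alpha(n)\le(1+\varepsilon)\,\tau(n)\quad\text{for all large }n\tag{2.5}$$

*for which no play converges. More precisely:*

*a) If $A$ has no saddlepoint, then every play has $\liminf g(p(n),q(n))\ge c/2$, where $c>0$ depends only on $A$.*

*b) If $A=\begin{pmatrix}1&0\\1&0\end{pmatrix}$, then every play has $\max U(n)/n\to1$, although $v(A)=0$.*

The proof is in section 6. The hypotheses cover large constant tolerances and all tolerances $dn^\delta$ with $d>0$, $0<\delta<1$. The bound on the matrices $A(n)$ depends on $A$, $\varepsilon$ and $\tau$, but the error in a) and b) does not shrink with $\varepsilon$. Together with theorem 2.4 we get the exact threshold.

**Corollary 2.6** *Let $A$ have no saddlepoint, let $\tau(n)\to\infty$ and $\tau(n+1)-\tau(n)\to0$. Consider the bounded sequences $A(n)$ with $\limsup\alpha(n)/\tau(n)\le\kappa$. If $\kappa<\frac12$, every inert play converges for all of them. If $\kappa>\frac12$, there is one of them for which no play converges.*

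## 3 Other choices of the updates

The *uniform rule* takes $\lambda(n)$ and $\mu(n)$ uniform on the strategies allowed by (2.2). The next result shows that a large tolerance alone does not give the conclusion of theorem 2.4.

**Proposition 3.1** *Let $A$ be any $2\times2$ matrix and let $\tau$ have bounded increments. There is a bounded sequence $A(n)$ with $\alpha(n)$ bounded for which the uniform rule gives $p(n)\to(\frac23,\frac13)$ and $q(n)\to(\frac23,\frac13)'$.*

**Proof.** A $2\times2$ matrix $M$ is determined by the sum of its entries and by

$$\begin{aligned}x&=\tfrac12(m_{11}+m_{12}-m_{21}-m_{22}),\\ y&=\tfrac12(m_{12}+m_{22}-m_{11}-m_{21}),\\ z&=\tfrac12(m_{11}-m_{12}-m_{21}+m_{22}).\end{aligned}$$

If the first row and column are played with probabilities $(1+\pi)/2$ and $(1+\chi)/2$, then $M$ increases $U_1-U_2$ by $x+\chi z$ and $V_2-V_1$ by $y-\pi z$.

For $n\ge2$ let $(\pi_n,\chi_n)$ cycle through $(0,0),(1,0),(0,1)$. We arrange that

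$$(U_1-U_2)(n-1)=\tau(n)+\pi_n,\qquad (V_2-V_1)(n-1)=\tau(n)+\chi_n.$$

The uniform rule then plays exactly $(\pi,\chi)=(\pi_n,\chi_n)$, which gives the stated limits. The matrix $A(1)$ can be chosen to start this pattern. Afterwards $z$ is free at each stage, and $x,y$ are determined by the required increments.

Consider a cycle of three stages with values $z_1,z_2,z_3$, and let $\omega$ be the increase of $\tau(n+1)$ over the cycle. The sums of $x$, $y$ and $z$ over the cycle are $\omega-z_3$, $\omega+z_2$ and $z_1+z_2+z_3$. Choose $z_3,z_2,z_1$ so that these are the coordinates of $3A$, and give each matrix the same sum of entries as $A$. All coordinates are bounded, and $D(n)$ returns to $D(1)$ after each cycle. ■

Theorem 2.4 requires a bound on $\alpha(n)$ in advance. For deterministic pure procedures some such information is unavoidable.

**Proposition 3.2** *Consider a deterministic procedure for $3\times3$ games that chooses pure strategies $i_n,j_n$ using only the rows $e^{i_k}A(k)$ and columns $A(k)e_{j_k}$ with $k<n$. Suppose that $g(p(n),q(n))\to0$ when the game and all $A(n)$ equal the identity matrix $I$. Then for every $3\times3$ matrix $A$ there is a bounded sequence with Cesàro limit $A$ on which the procedure makes the same observations and choices as on $I$.*

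**Proof.** On $I$ the averages $p(n),q(n)$ tend to the uniform distribution. Fix an entry $(k,l)$, and call stage $t$ *hidden* if $i_t\ne k$ and $j_t\ne l$ in this run. Uniformly in $m\le n$, at least $(n-m)/3-o(n)$ stages of $(m,n]$ are hidden.

Mark a hidden stage $t$ if fewer than $t/6$ earlier stages are marked. The number $M(n)$ of marked stages up to $n$ is at most $n/6+1$. Let $m$ be the last unmarked hidden stage up to $n$, or $m=0$ if there is none. Then

$$M(n)\ge m/6+(n-m)/3-o(n)\ge n/6-o(n).$$

Hence $M(n)/n\to1/6$. Add $6(A-I)_{kl}$ to the entry $(k,l)$ of $I$ at the marked stages, and do this for every entry. The Cesàro limit becomes $A$, and no observed entry has changed. ■

## 4 The proof of theorem 2.2

We write $x\equiv\tilde x$ if two vectors differ by a constant vector. Condition (2.2) depends on $U$ and $V$ only up to $\equiv$.

Row $i$ *leads by* $t$ in a column vector $x$ if $x_i-x_l\ge t$ for all $l\ne i$. Column $j$ *leads by* $t$ in a row vector $y$ if $y_l-y_j\ge t$ for all $l\ne j$. A strategy that leads by more than $\tau(n)$ in $U(n-1)$ or $V(n-1)$ is *forced* at stage $n$.

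A matrix $x\mathbf 1'+\mathbf 1y$ is called *additive*. Whatever the players do, it adds $x$ to $U$ and $y$ to $V$ up to $\equiv$.

Use zero matrices up to a large stage, and then proceed in epochs. An epoch starts after a stage $m$ with $U(m)\equiv0$ and $V(m)\equiv0$. Put $\ell=\lfloor\tau(2m)\rfloor+1$ and $L=\lceil\sqrt{\ell m}\,\rceil$. Then $\ell=o(L)$ and $L=o(m)$. For each pair $(i,j)$ in turn we use:

1. $\ell$ times the matrix $w\mathbf 1\mathbf 1'+e_i\mathbf 1'-\mathbf 1e^j$;
2. $\lfloor p_iq_jL\rfloor$ times the matrix with entries $w$ in row $i$ and column $j$, and with entry
$$w+\frac{a_{kl}-w}{(1-p_k)(1-q_l)}$$
at every position $(k,l)$ with $k\ne i$, $l\ne j$;
3. $\ell$ times the matrix $w\mathbf 1\mathbf 1'-e_i\mathbf 1'+\mathbf 1e^j$.

Only finitely many different matrices occur. The epoch has length $L+O(\ell)$, so it ends before stage $2m$ and $\tau(n)<\ell$ during the epoch.

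After part 1, row $i$ and column $j$ lead by $\ell$. They are forced throughout part 2, where each stage adds $w$ to all components of $U$ and $V$. Part 3 restores $U\equiv0$ and $V\equiv0$.

We have $\sum_{i\ne k,\,j\ne l}p_iq_j=(1-p_k)(1-q_l)$. So the average of the matrices over the epoch is $A+O(\ell/L)$. Up to the same error, the average strategies are $p$ and $q$, and the average increments of the components of $U$ and $V$ are $w$. Since $\ell/L\to0$ and the epochs have length $o(m)$, the theorem follows. ■

## 5 The proof of theorem 2.4

Fix an inert play and a horizon $N\ge n_0$, and put $\beta=\tau(N)+b$. We study

$$K(n)=U_{i_n}(n)-V_{j_n}(n),\qquad 1\le n\le N.$$

At stage $n$ the same entry of $A(n)$ is added to $U_{i_n}$ and to $V_{j_n}$. Hence $K(1)=0$ and

$$K(n)-K(n-1)=\big[U_{i_n}-U_{i_{n-1}}\big](n-1)+\big[V_{j_{n-1}}-V_{j_n}\big](n-1).\tag{5.1}$$

Each of the two terms is zero if the player concerned does not switch, and exceeds $\tau(n)$ if he does.

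The *deficits* $\max U-U_i$ and $V_j-\min V$ change by at most $b$ per stage. So a strategy played at stage $m\le N$ has deficit at most $\beta+b(t-m)$ after stage $t\ge m$. In particular,

$$0\le K(n)\le\Delta(n)\le K(n)+2\beta.\tag{5.2}$$

The effect of the fluctuations on $U$ and $V$ is given by

$$u(m,n)=\sum_{t=m+1}^n(A(t)-A)e_{j_t},\qquad w(m,n)=\sum_{t=m+1}^ne^{i_t}(A(t)-A).$$

**Lemma 5.1** *For $n_0\le m\le n\le N$,*

$$\|u(m,n)\|+\|w(m,n)\|\le\theta\,(K(n)-K(m))+2\beta.$$

**Proof.** Split $(m,n]$ into maximal intervals $(t',t]$ on which the column $j$ is constant. Such an interval contributes $(D(t)-D(t'))e_j$ to $u(m,n)$. By (2.3) this has norm at most $\theta\tau(t)$.

If $t<n$, then player II switches at stage $t+1$, and his term in (5.1) exceeds $\tau(t)$. The last interval contributes at most $\beta$. The same argument applies to $w(m,n)$ and the terms of player I. Adding the two estimates gives the result. ■

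**Lemma 5.2** *Let $n_0\le m\le t\le N$ and $T\ge1$. Suppose that every strategy played in $(m,t]$ is played at some stage of $[t-T,t]$. Then*

$$(1-\theta)(K(t)-K(m))\le6\beta+2bT.$$

**Proof.** We may assume $m<t$. Let $p,q$ be the frequencies of the rows and columns in $(m,t]$. Then

$$U(t)-U(m)=(t-m)Aq+u(m,t),\qquad V(t)-V(m)=(t-m)pA+w(m,t).$$

With lemma 5.1 this gives

$$\begin{aligned}\big[pU(t)-V(t)q\big]-\big[pU(m)-V(m)q\big]&=p\,u(m,t)-w(m,t)\,q\\&\le\theta(K(t)-K(m))+2\beta.\end{aligned}$$

All strategies in the supports of $p$ and $q$ have deficit at most $\beta+bT$ after stage $t$. So by (5.2) the first bracket is at least $K(t)-2\beta-2bT$. The second is at most $\Delta(m)\le K(m)+2\beta$. ■

**Lemma 5.3** *Let $l\ge3$, $L\ge\beta/b$, $n_0\le m\le n\le N$ and $n-m\le L$. If at most $l$ strategies, rows and columns together, are played in $[m,n]$, then*

$$K(n)-K(m)\le\frac{10(l-2)\beta}{1-\theta}\left(\frac{bL}{\beta}\right)^{(l-3)/(l-2)}.$$

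**Proof.** Take an integer $T\ge1$ and run through $t=n,\,n-T,\,n-2T,\dots$. Stop at the first $t$ for which either $t-m<T$, or all strategies played in $[m,n]$ are played in $[t-T,t]$. In both cases lemma 5.2 applies to $m$ and $t$. Before stopping we have passed at most $L/T$ intervals of length $T$, and in each of them at most $l-1$ strategies are played.

For $l=3$ take $T=1$. The passed intervals contain no switch, so $K(n)-K(m)\le8\beta/(1-\theta)$.

For $l\ge4$ we use induction. Put $x=bL/\beta\ge1$, $\nu=(l-3)/(l-2)$ and $T=\lceil\beta x^\nu/b\rceil$. Since $\beta\ge b$, the number $y=bT/\beta$ satisfies $x^\nu\le y\le2x^\nu$. In units of $\beta/(1-\theta)$, the passed intervals contribute at most

$$\frac xy\cdot10(l-3)\,y^{(l-4)/(l-3)}=10(l-3)\,x\,y^{-1/(l-3)}\le10(l-3)\,x^\nu.$$

The remaining interval contributes at most $6+2y\le10x^\nu$. ■

We now prove (2.4) for $n=N$. The error never exceeds $b$, so (2.4) is trivial for stages below $n_0$ and for $N<\beta/b$. Assume $N\ge\beta/b$.

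Write $u=u(0,N)$ and $w=w(0,N)$. Then $U(N)=NAq(N)+u$ and $V(N)=Np(N)A+w$. Since $\min p(N)A\le v(A)\le\max Aq(N)$, we have

$$\max U(N)\ge Nv(A)-\|u\|,\qquad\min V(N)\le Nv(A)+\|w\|.$$

Also $Ng(p(N),q(N))\le\Delta(N)+\|u\|+\|w\|$. As $\Delta(N)\ge0$, it follows that

$$NE(N)\le\Delta(N)+\|u\|+\|w\|.$$

Put $G=K(N)-K(n_0)$. Each of $K(n_0)$, $\|u(0,n_0)\|$ and $\|w(0,n_0)\|$ is at most $bn_0$. So (5.2) and lemma 5.1 give

$$NE(N)\le3bn_0+2G+4\beta.$$

Bounding $G$ by lemma 5.3 with $l=r+s$ and $L=N$ gives (2.4). ■

## 6 The proof of theorem 2.5

We use the terminology of section 4. The matrices will be such that $U(n)$ and $V(n)$ are, up to $\equiv$, the same for all plays. The first lemma sets up a starting position.

**Lemma 6.1** *Let $r,s\ge2$ and $t\ge9$, and let vectors $U^*,V^*$ and a matrix $D^*$ be given. There are $A(1),\dots,A(t)$ such that $D(t)=D^*$ and every play has $U(t)\equiv U^*$, $V(t)\equiv V^*$.*

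**Proof.** At stages $1,3,5,7$ use additive matrices that force the four pairs $(i,j)\in\{1,2\}^2$ at stages $2,4,6,8$. When $(i,j)$ is forced, use a matrix that vanishes in row $i$ and column $j$. Whatever its other entries are, it leaves $U$ and $V$ unchanged.

At stage 9 use an additive matrix to reach $U^*,V^*$, and continue with zero matrices. Every position lies outside row $i$ and column $j$ for one of the four pairs. So the free entries can be chosen to make the total sum equal to $tA+D^*$. ■

The second lemma is the source of the factor 2. Shifting two nearly tied rows in opposite directions by slightly more than $\tau/2$ forces either of them at will. While one is forced, the other is not observed and its deviations can be repaid. In this way $V$ can be made to move with an arbitrary velocity $\rho$.

**Lemma 6.2** *Let $\{i,i'\}=\{1,2\}$, let $j$ be a column, $\ell\ge1$ an integer, $h,h'>0$ and $\rho$ a row vector. Put $x(t)=x+tAe_j$ and $y(t)=y+t\rho$ for given vectors $x,y$. Let $\sigma\ge\tau(m+3\ell)$, and suppose that for $0\le t\le3\ell$:*

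*(i) $|x_1(t)-x_2(t)|<2\min(h,h')-\sigma$;*

*(ii) $x_l(t)<\min(x_1(t),x_2(t))-\sigma$ for all $l\ge3$;*

*(iii) column $j$ leads by more than $\sigma$ in $y(t)$.*

*Suppose that after stage $m$, for every play,*

$$D=h(e_i-e_{i'})\mathbf 1',\qquad U\equiv x+h(e_i-e_{i'}),\qquad V\equiv y.$$

*Then the next $3\ell$ matrices can be chosen such that column $j$ is forced at these stages, and after stage $m+3\ell$, for every play,*

$$D=h'(e_{i'}-e_i)\mathbf 1',\qquad U\equiv x(3\ell)+h'(e_{i'}-e_i),\qquad V\equiv y(3\ell).$$

*With $\zeta=\operatorname{sp}(\rho)+a$ we have at these stages*

$$\alpha(n)\le\max(h,h')+2\ell\zeta,\qquad\|A(n)-A\|\le(h+h')/\ell+2\zeta.\tag{6.1}$$

**Proof.** Let $f(t)$ be equal to $h$ on $[0,\ell]$, equal to $-h'$ on $[2\ell,3\ell]$, and linear in between. For $k=1,2$ let $\xi^k$ be the row vector with $e^kA+\xi^k\equiv\rho$ and $\xi^k_j=0$. Then $\|\xi^k\|\le\zeta$.

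Define matrices $Z(t)$ with $Z(0)=0$ by the following increments $Z(t)-Z(t-1)$. All other rows are zero.

| | $1\le t\le\ell$ | $\ell<t\le2\ell$ | $2\ell<t\le3\ell$ |
|---|---|---|---|
| row $i$ | $\xi^i$ | $\xi^i$ | $-2\xi^i$ |
| row $i'$ | $-2\xi^{i'}$ | $\xi^{i'}$ | $\xi^{i'}$ |

Then $Z(3\ell)=0$, $\|Z(t)\|\le2\ell\zeta$, and column $j$ of $Z(t)$ vanishes. Choose the matrices such that

$$D(m+t)=f(t)(e_i-e_{i'})\mathbf 1'+Z(t).$$

This gives (6.1) and the final value of $D$. We show by induction on $t$ that

$$U(m+t)\equiv x(t)+f(t)(e_i-e_{i'}),\qquad V(m+t)\equiv y(t).$$

Assume this for $t-1$. By (iii) column $j$ is forced at stage $m+t$, and this gives the formula for $U$.

The larger of the first two components of $x(t-1)+f(t-1)(e_i-e_{i'})$ is at least $\min(x_1(t-1),x_2(t-1))$. So by (ii) only rows 1 and 2 are allowed. By (i), row $i$ is forced if $t\le\ell$, and row $i'$ is forced if $t>2\ell$. The table now shows that every allowed row of $A(m+t)$ is $\equiv\rho$. This gives the formula for $V$. ■

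Replacing $(A,A(n),U,V)$ by $(-A',-A(n)',-V',-U')$ gives the same lemma with the players interchanged.

In both parts of the theorem we take $\delta=\min(\varepsilon/6,\,1/10)$. The hypothesis on the increments of $\tau$ implies $\tau(n)=o(n)$.

**Proof of part b).** Let $\tau^*=4/\delta$. Take $t_0\ge9$ so large that $\tau(t_0)\ge\tau^*$ and all later increments of $\tau$ are at most $\frac12$. Define

$$\tau_k=\tau(t_k),\qquad h_k=(\tfrac12+\delta)\tau_k,\qquad\ell_k=\lfloor\delta\tau_k/4\rfloor,\qquad t_{k+1}=t_k+3\ell_k.$$

Then $\tau_{k+1}\le(1+\delta)\tau_k$. By lemma 6.1 we can arrange that after stage $t_0$

$$D=h_0(e_1-e_2)\mathbf 1',\qquad U\equiv h_0(e_1-e_2),\qquad V\equiv(0,\,2\tau(t_0)).$$

Apply lemma 6.2 on each interval $(t_k,t_{k+1}]$ with $j=1$, $x=0$, $\rho=(0,1)$, $h=h_k$, $h'=h_{k+1}$ and $\sigma=(1+\delta)\tau_k$. Interchange $i$ and $i'$ each time. Condition (i) holds because the rows of $A$ are equal, and (ii) is void. After stage $n$, column 1 leads by $2\tau(t_0)+n-t_0\ge2\tau(n)$, which gives (iii).

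Here $\zeta=2$ and $\ell_k\ge\delta\tau_k/8$. So by (6.1) the matrices are bounded, and on $(t_k,t_{k+1}]$

$$2\alpha(n)\le2h_{k+1}+8\ell_k\le(1+6\delta)\tau(n).$$

Column 1 is forced at all stages after $t_0$. Hence $U(n)=nAe_1+D(n)e_1+O(1)$, and $\max U(n)/n\to1$. ■

**Proof of part a).** By a theorem of Shapley [1964], a matrix has a saddlepoint if all its $2\times2$ submatrices have one. So $A$ contains a $2\times2$ submatrix without a saddlepoint. After renumbering the strategies this means

$$c=\min(a_{12},a_{21})-\max(a_{11},a_{22})>0.$$

Let $(i_k,j_k)$, $k=0,1,\dots$, run periodically through $(1,1),(2,1),(2,2),(1,2)$. In passing from $k-1$ to $k$, the row changes if $k$ is odd and the column changes if $k$ is even. The player who changes gains at least $c$.

We shall force these pairs in turn and make $(1,1)$ last much longer than the others. At each change a short *burst* of applications of lemma 6.2 resets the vector of the other player.

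*Step 1: the schedule.* Put

$$R=80a/c,\qquad\Lambda=3+a(R+1)/c.$$

Let $Q\ge7\Lambda/\delta$ be an odd integer and $\tau^*=4aQ/\delta$. Note that $\tau^*\ge40c$. Take $t_0\ge9$ so large that $\tau(t_0)\ge\tau^*$ and all later increments of $\tau$ are at most $\delta c/(R+1)$.

Let $R_k=R$ if 4 divides $k$, and $R_k=5$ otherwise. Define

$$\tau_k=\tau(t_k),\qquad T_k=\lceil R_k\tau_k/c\rceil,\qquad t_{k+1}=t_k+T_k,$$

$$h_k=(\tfrac12+\delta)\tau_k,\qquad\ell_k=\Big\lfloor\frac{\delta\tau_k}{4aQ}\Big\rfloor,\qquad B_k=3Q\ell_k.$$

Then

$$T_k\le\frac{(R+1)\tau_k}{c},\qquad\tau_{k+1}\le(1+\delta)\tau_k,\qquad aB_k<\delta\tau_k,\qquad\ell_k\ge\frac{\delta\tau_k}{8aQ}.\tag{6.2}$$

Burst $k$ is the interval $[t_k,t_k+B_k]$. We write $d_k(n)$ for the distance from $n$ to this interval.

*Step 2: the target paths.* For $k\ge1$ and $t_{k-1}+B_{k-1}\le n\le t_{k+1}$ put

$$\begin{aligned}x(n)&=(0,0,-\Lambda\tau_k,\dots,-\Lambda\tau_k)'+(n-t_k)Ae_{j_k}&&\text{if $k$ is odd},\\ y(n)&=(0,0,\Lambda\tau_k,\dots,\Lambda\tau_k)+(n-t_k)e^{i_k}A&&\text{if $k$ is even}.\end{aligned}\tag{6.3}$$

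On the odd bursts define $y(n)$ by linear interpolation, and on the even bursts do so for $x(n)$.

In (6.3) we have $|n-t_k|\le(R+1)\tau_k/c$. So the vector with index $k$ has the following properties.

- (P1) Strategies other than 1 and 2 are behind both 1 and 2 by at least $3\tau_k$.
- (P2) Of the strategies 1 and 2, the one left at change $k$ is ahead before $t_k$, and the other one is ahead after $t_k$. The difference lies between $c|n-t_k|$ and $a|n-t_k|$.
- (P3) The spread $\operatorname{sp}$ of the vector is at most $2\Lambda\tau_k$.

*Step 3: between the bursts.* Let $k\ge1$ and $t_k+B_k\le n\le t_{k+1}$. Let $k'$ be the odd and $k''$ the even one of the numbers $k,k+1$. Put

$$\begin{aligned}\varphi(n)&=\big(h_{k'}-\tfrac c2d_{k'}(n)\big)^+\,(e_{i_k}-e_{3-i_k}),\\ \psi(n)&=\big(h_{k''}-\tfrac c2d_{k''}(n)\big)^+\,(e^{3-j_k}-e^{j_k}).\end{aligned}$$

Since $c(T_k-B_k)>4\tau_k>2h_k+2h_{k+1}$, at most one of these vectors is non-zero. We maintain, for every play,

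$$D(n)=\varphi(n)\mathbf 1'+\mathbf 1\psi(n),\qquad U(n)\equiv x(n)+\varphi(n),\qquad V(n)\equiv y(n)+\psi(n).\tag{6.4}$$

Lemma 6.1 establishes (6.4) for $n=t_1+B_1$. Between the bursts, the formula for $D$ defines the matrices $A(n)$.

Assume (6.4) for some $n<t_{k+1}$ in the above range. By (P2), row $i_k$ is ahead of row $3-i_k$ in $U(n)$ by at least

$$c|n-t_{k'}|+2h_{k'}-c\,d_{k'}(n)\ge2h_{k'}>\tau_{k+1}\ge\tau(n+1).$$

By (P1) it is ahead of the other rows by at least $3\tau_{k'}$. So row $i_k$ is forced at stage $n+1$, and in the same way column $j_k$ is forced.

By (6.3), $x(n+1)-x(n)=Ae_{j_k}$ and $y(n+1)-y(n)=e^{i_k}A$. Since $A(n+1)-A$ is additive, (6.4) follows for $n+1$. At these stages $\|A(n+1)-A\|\le c$ and

$$2\alpha(n)\le2h_{k+1}\le(1+4\delta)\tau(n).$$

*Step 4: the bursts.* Let $k\ge2$. By symmetry we may take $k$ odd. At $n=t_k$, relation (6.4) is the starting position of lemma 6.2 with $i=i_{k-1}$, $i'=i_k$ and $h=h_k$. Apply that lemma $Q$ times in succession, interchanging $i$ and $i'$ each time, with

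$$j=j_k,\quad\ell=\ell_k,\quad h=h'=h_k,\quad\sigma=(1+\delta)\tau_k,\quad\rho=\frac{y(t_k+B_k)-y(t_k)}{B_k}.$$

We check its conditions along $x(n)$ and $y(n)$.

- By (P2) and (6.2), $|x_1(n)-x_2(n)|\le aB_k<\delta\tau_k=2h_k-\sigma$. This is (i).
- Condition (ii) follows from (P1).
- Apply (P1) and (P2) to the indices $k-1$ and $k+1$, using $cT_{k-1}\ge5\tau_{k-1}$ and $c(T_k-B_k)>4\tau_k$. They show that column $j_k$ leads by $3\tau_{k-1}>\sigma$ in both $y(t_k)$ and $y(t_k+B_k)$. By linearity it does so in between. This is (iii).

As $Q$ is odd, we arrive at (6.4) for $n=t_k+B_k$.

By (P3), $\operatorname{sp}(\rho)\le5\Lambda\tau_k/B_k$. Together with (6.1) and (6.2), this bounds the matrices of the burst independently of $k$. Moreover,

$$2\ell_k\zeta\le\frac{10\Lambda\tau_k}{3Q}+2a\ell_k\le\delta\tau_k.$$

So on the burst too, $2\alpha(n)\le2h_k+2\delta\tau_k\le(1+4\delta)\tau(n)$. Thus the whole sequence is bounded and satisfies (2.5).

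*Step 5: the frequencies.* Consider a cycle $(t_k,t_{k+4}]$ with $k$ a positive multiple of 4. The pair $(1,1)$ is forced at $T_k-B_k\ge79a\tau_k/c^2$ of its stages. By (6.2) the number of remaining stages is

$$B_k+T_{k+1}+T_{k+2}+T_{k+3}\le19\tau_k/c.$$

These form a fraction of at most $c/(4a)$ of the cycle. The cycle has length $O(\tau_k)=o(t_k)$. Hence the lower limits of $p_1(n)$ and $q_1(n)$ are at least $1-c/(4a)$ for every play. Finally,

$$g(p,q)\ge(Aq)_2-(pA)_1\ge a_{21}-a_{11}-a(1-q_1)-a(1-p_1).$$

This gives $\liminf g(p(n),q(n))\ge c/2$. ■

## 7 Conclusions and remarks

For a fixed matrix, the tolerance is an optional device for speeding up the iteration. For pay-offs that converge only on average it is needed for a guarantee of correctness, and the amount needed is twice the accumulated deviation. This constant does not depend on the size of the game, and it is the same for all games without a saddlepoint.

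The proof of theorem 2.5a uses only one $2\times2$ submatrix without a saddlepoint, so it applies to every game that contains one. We have not determined the threshold for all remaining games. Nor have we settled the boundary case $\kappa=\frac12$ of corollary 2.6. Our matrices become larger as $\varepsilon\downarrow0$, and finitely many initial ones need not satisfy (2.5). Under a prescribed bound on all $A(n)$, a smaller tolerance may suffice in a given game.

We do not claim that the exponent in (2.4) is optimal, but it cannot be made independent of the size. For every $k\ge2$, Abernethy, Lazarsfeld and Wibisono [2026] give a rational matrix on which fictitious play has unique best replies after a prescribed first stage and has gap of order $n^{-1/k}$. With $A(n)=A$ and a small constant tolerance, this sequence is an inert play.
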